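# Sparse Regularization with Redundant Frames: Linear Convergence Rates for Small Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear convergence rates for regularization with a sublinear $l^q$ penalty term are known when the penalty-minimizing coefficient sequence is sparse. For a redundant frame, this does not follow from sparsity of the solution itself. It is shown that it does follow for finitely generated shift-invariant, lattice Gabor, and dyadic wavelet frames, if $q$ is below a threshold depending only on the frame and the number of terms in the solution. Global minimizers of the Tikhonov functional then converge linearly for every injective bounded linear operator, and for a class of non-linear ones. For one-dimensional filter banks with finite filters, one threshold serves all sparse solutions; in two dimensions this can fail. In contrast, $l^1$ regularization with an undecimated Daubechies frame can converge arbitrarily slowly to a sparse solution.

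**MSC:** 65J20; 42C15, 65J22.

## 1 Introduction and Statement of the Results

Suppose that the solution $x^\dagger\in U$ of an equation $F(x)=v$ is a finite linear combination of given *atoms* $\phi_i\in U$, and that only data $v^\delta\in V$ with $\|v^\delta-v\|\le\delta$ are known. With $Lu:=\sum_i u_i\phi_i$, one approximates $x^\dagger$ by $Lu_\alpha^\delta$, where $u_\alpha^\delta\in l^1$ is a global minimizer of

$$\mathcal T_{\alpha,v^\delta}(u):=\|F(Lu)-v^\delta\|^p+\alpha\mathcal R(u),\qquad \mathcal R(u):=\sum_i|u_i|^q .$$

Grasmair [7] studied this method for $0<q<1$, allowing both bases and frames, and obtained the rate $O(\delta)$. His range condition, however, forces $L$ to be injective on $l^1$. It was replaced by restricted injectivity assumptions in [1, 8], but one hypothesis remained: the *$\mathcal R$-minimizing coefficient sequence* has to be sparse. For $q=1$, sparsity implies the linear rate if $F\circ L$ is linear, injective, and weak\*-to-weak continuous [4], whereas the results for non-injective operators in [3, 10] involve source conditions.

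For a basis, sparsity of the $\mathcal R$-minimizing sequence is the same as sparsity of $x^\dagger$. For a redundant frame, the penalty may prefer an infinite expansion of $x^\dagger$ to all finite ones. This paper asks when that happens, and thus whether *sparsity of the solution* suffices for the linear rate.

The closest earlier results are of two kinds. For finitely many atoms, $l^q$ minimization selects a sparsest representation if $q$ is small [6, 14]. This rests on the finiteness of the set of candidates. Results based on null space or restricted isometry properties [5, 11, 15] do not depend on the dimension, but for $N$-term solutions they need any $2N$ atoms to be linearly independent. Redundant filter banks contain finite linear dependencies, so this fails for large $N$ whatever the value of $q$. The results below allow infinitely many atoms together with such dependencies.

The standing assumptions are as follows:

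- $U$ is a real or complex Hilbert space, and $V$ is a reflexive Banach space.
- The atoms converge weakly to zero and satisfy $0<\inf_i\|\phi_i\|\le\sup_i\|\phi_i\|\le1$. Up to a common factor, which only rescales $\alpha$, this covers every frame whose norms are bounded away from zero.
- We have $\alpha>0$, $p\ge1$, and $0<q\le1$. The value $q=1$ is included for comparison.

An element $x\in U$ is *$N$-sparse* if it is a linear combination of at most $N$ atoms, and *sparse* if this holds for some $N$. A *representation* of $x$ is a sequence $u\in l^1$ with $Lu=x$. It is *sparse* if it has finite support, and *minimal* if $\mathcal R(u)$ is finite and smallest among all representations of $x$.

The relevant quantity is

$$\sigma_n:=\inf\Big\{\operatorname{dist}\big(\phi_j,\operatorname{span}_{i\in I}\phi_i\big): |I|<n,\ \phi_j\notin\operatorname{span}_{i\in I}\phi_i\Big\}\le1 .$$

The condition $\sigma_n>0$ permits exact dependencies among $n$ atoms and only rules out arbitrarily good approximate ones.

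**Theorem 1 (Minimal Representations).** *Let $N\ge1$ and $n:=N(N+1)/2+1$. Assume that $\sigma_n>0$ and*

$$0<q\le q_N:=\frac1{4n\log(1+n^2/\sigma_n^2)} .$$

*Then every minimal representation of an $N$-sparse element has at most $N(N+1)/2$ non-zero coefficients, and the corresponding atoms are linearly independent.*

**Proposition 2 (Standard Frames).** *We have $\sigma_n>0$ for all $n$ if the atoms are obtained from finitely many non-zero generators by*

1. *translations along a lattice, in $L^2(\mathbb R^d)$ or $l^2(\mathbb Z^d)$,*
2. *time-frequency shifts along a lattice, in $L^2(\mathbb R^d)$, or*
3. *the maps $\psi\mapsto2^{jd/2}\psi(2^j\cdot-k)$ with $j\in\mathbb Z$ and $k\in\mathbb Z^d$, in $L^2(\mathbb R^d)$.*

No smoothness or decay of the generators is needed here.

The threshold $q_N$ depends on $N$, which is usually unknown. In one important case this dependence can be removed. We call the atoms a *filter bank* if they have the form $T^k\psi_j$, $k\in\mathbb Z$, $1\le j\le J$, where $T$ is unitary and $\langle T^k\psi_j,\psi_l\rangle=0$ for all large $|k|$. Examples are the shifts of finitely many finite filters in $l^2(\mathbb Z)$, with or without decimation, and the integer shifts of finitely many compactly supported functions in $L^2(\mathbb R)$.

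**Theorem 3 (Filter Banks).** *For every filter bank there exists $q_*\in(0,1)$ such that, for $q\le q_*$, all minimal representations of all sparse elements are sparse.*

We call $F\colon U\to V$ *admissible* at $x^\dagger$ if it is weakly sequentially closed, Lipschitz near $x^\dagger$, and Gâteaux differentiable at $x^\dagger$ with injective derivative, and if $x^\dagger$ is the only solution of $F(x)=v:=F(x^\dagger)$. Every injective bounded linear operator is admissible.

**Theorem 4 (Convergence Rates).** *Assume that one of the following holds:*

1. *$x^\dagger$ is $N$-sparse, and $\sigma_n>0$ and $q\le q_N$ as in Theorem 1.*
2. *$x^\dagger$ is sparse, the atoms form a filter bank, and $q\le q_*$.*

*Let $F$ be admissible at $x^\dagger$. Choose $\alpha\asymp\delta^{p-1}$ if $p>1$, and let $\alpha$ be a sufficiently small constant if $p=1$. Then*

$$\|Lu_\alpha^\delta-x^\dagger\|=O(\delta)\qquad\text{as }\delta\to0 .$$

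Without these restrictions, much more than the linear rate can be lost. We say that there is *no rate at $x^\dagger$* if the following holds. For every positive function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$, there exist an injective bounded linear $F\colon U\to U$, noise levels $\delta_k\to0$, and data $v_k$ with $\|v_k-Fx^\dagger\|\le\delta_k$, such that

$$\|Lu-x^\dagger\|\ge k\,\omega(\delta_k)$$

for every $p\ge1$, every $\alpha>0$, and every minimizer $u$ of $\mathcal T_{\alpha,v_k}$.

**Theorem 5 (Counterexamples).** *Over the real numbers, the following hold:*

1. *Let the atoms be all shifts of the two Daubechies filters of length four. For $q=1$ there is no rate at the sparse element $x^\dagger=(\dots,0,1,2,1,0,\dots)$.*
2. *For every $q_0\in(0,1)$ there is a filter bank frame of $l^2(\mathbb Z)$ with exact threshold $q_0$. That is, the conclusion of Theorem 4 holds for all sparse $x^\dagger$ if $q<q_0$, while for $q_0\le q\le1$ there is no rate at some $1$-sparse element.*
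3. *There is a frame of $l^2(\mathbb Z^2)$, consisting of all shifts of two finite filters, with no rate at some $N$-sparse element whenever $N(1-2^{-q})>2$.*
4. *There is a frame with a $9$-sparse element at which there is no rate for any $q\in(0,1]$.*

The frame in Item 1 is a filter bank. For this standard frame, therefore, small exponents give the linear rate at every finitely supported signal, while $q=1$ guarantees no rate. Item 3 shows that Theorem 3 does not extend to two dimensions, and that the threshold in Theorem 1 must in general be $O(1/N)$. Item 4 shows that the assumption $\sigma_n>0$ cannot be omitted. That $l^1$-optimal solutions of convolution equations can have infinite support is familiar from control theory [2].

## 2 Proofs

We use two elementary facts.

*Compactness.* If $\mathcal R(u^{(k)})$ is bounded, then a subsequence converges componentwise to some $u$. Along it, $\mathcal R(u)\le\liminf\mathcal R(u^{(k)})$, and $Lu^{(k)}\rightharpoonup Lu$ because $\phi_i\rightharpoonup0$. If also $\mathcal R(u^{(k)})\to\mathcal R(u)$, then $\mathcal R(u^{(k)}-u)\to0$, by Fatou's lemma applied to $|u_i^{(k)}|^q+|u_i|^q-|u_i^{(k)}-u_i|^q$. In particular, sparse elements have minimal representations, and $\mathcal T_{\alpha,v^\delta}$ has minimizers for admissible $F$ (cf. [7, Thm. 2]).

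*Restriction.* If $u$ is minimal and $w$ is its restriction to some set of indices, then $w$ is a minimal representation of $Lw$. Indeed, if $Lw'=Lw$ and $\mathcal R(w')<\mathcal R(w)$, then $\mathcal R(u-w+w')\le\mathcal R(u-w)+\mathcal R(w')<\mathcal R(u)$.

### Minimal Representations

As is customary in compressed sensing, we sort the coefficients by size. Minimality forces them to drop sharply at regular intervals. A sharp drop, on the other hand, uses up one dimension of the space spanned by the $N$ given atoms, and so it can occur at most $N$ times.

*Proof (of Theorem 1).* Put $\sigma:=\sigma_n$, $K:=n^2/\sigma^2$, and $\theta:=q\log(1+K)$. Then

$$q\le\tfrac12,\qquad n\theta\le\tfrac14,\qquad n(e^\theta-1)\le\tfrac12 . \tag{1}$$

By the definition of $\sigma$, every linearly independent family of at most $n$ atoms satisfies

$$\Big\|\sum_i\beta_i\phi_i\Big\|\ge\sigma\max_i|\beta_i| . \tag{2}$$

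Let $x$ belong to a space $X$ spanned by at most $N$ atoms, and let $u$ be a minimal representation of $x$. Number its non-zero coefficients $u_1,u_2,\dots$ so that $a_l:=|u_l|$ is non-increasing, and denote the corresponding atoms by $\chi_1,\chi_2,\dots$. If the list is finite, put $a_l:=0$ beyond its end. For $l\ge0$ not exceeding the length of the list, define

$$E_l:=\operatorname{span}\{\chi_1,\dots,\chi_l\},\qquad k_l:=\dim(X+E_l)-\dim E_l,$$

$$r_l:=\sum_{i>l}u_i\chi_i,\qquad \tau_l:=\sum_{i>l}a_i,\qquad R_l:=\sum_{i>l}a_i^q .$$

The numbers $k_l$ are non-increasing, and $k_0\le N$. Moreover, $\|r_l\|\le\tau_l$ and $r_l=x-\sum_{i\le l}u_i\chi_i\in X+E_l$.

*Step 1: If $l+k_l\le n$ and $a_{l+1}>0$, then*

$$\tau_l\le\sigma K a_{l+1}\qquad\text{and}\qquad R_l\le\big(k_l+\tfrac12\big)a_{l+1}^q . \tag{3}$$

Write $a:=a_{l+1}$ and $b:=\tau_l/\sigma$. The space $X+E_l$ has a basis consisting of some of $\chi_1,\dots,\chi_l$ and $k_l$ further atoms. By (2), the coefficients of $r_l$ in this basis have modulus at most $b$. Replacing the tail of $u$ by this expansion gives another representation of $x$. Since $u$ is minimal and $t\mapsto(t+b)^q-t^q$ is decreasing,

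$$R_l\le k_lb^q+\sum_{i\le l}\big((a_i+b)^q-a_i^q\big)\le k_lb^q+l\big((a+b)^q-a^q\big). \tag{4}$$

In particular $R_l\le nb^q$, and hence $\tau_l\le a^{1-q}R_l\le na^{1-q}(\tau_l/\sigma)^q$. As $q\le1/2$, this gives

$$\tau_l/a\le(n\sigma^{-q})^{1/(1-q)}\le n^2/\sigma=\sigma K .$$

Thus $b\le Ka$. Inserting this in (4) and using (1), we obtain

$$R_l\le\big(k_l+(k_l+l)(e^\theta-1)\big)a^q\le\big(k_l+\tfrac12\big)a^q .$$

*Step 2: If $1\le l\le n$ and $a_l>0$, then $\chi_l\notin E_{l-1}$.*

Otherwise, expand $u_l\chi_l$ in a basis of $E_{l-1}$ chosen among $\chi_1,\dots,\chi_{l-1}$. By (2), the coefficients have modulus at most $a_l/\sigma\le Ka_l$. Substituting this expansion for $u_l\chi_l$ saves $a_l^q$. As in (4), it costs at most $(l-1)(e^\theta-1)a_l^q\le a_l^q/2$, which contradicts minimality.

*Step 3: Counting.*

Let $m$ be the largest index, not exceeding the length of the list, such that

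$$m+\tfrac12k_m(k_m+1)\le n-1 . \tag{5}$$

It exists because $0$ satisfies (5). By Step 2, it suffices to prove that $a_{m+1}=0$. Assume the contrary and put $k:=k_m$. Since $2k\le k(k+1)/2+1$ for every integer $k$, we have $m+2k\le n$.

Let $m<l\le m+k$ and $a_l>0$. If $k_l\le k-1$, then

$$l+\tfrac12k_l(k_l+1)\le m+k+\tfrac12k(k-1)\le n-1,$$

contrary to the choice of $m$. Hence $k_l=k_{l-1}=k$. Together with Step 2, this shows that $\chi_l\notin X+E_{l-1}$. The latter space is spanned by at most $l-1+k<n$ atoms and contains $r_{l-1}=u_l\chi_l+r_l$. Therefore

$$\sigma a_l\le\operatorname{dist}(u_l\chi_l,X+E_{l-1})\le\|r_l\|\le\tau_l .$$

In particular $a_{l+1}>0$. Since $l+k_l\le n$, the first estimate in (3) yields $a_{l+1}\ge a_l/K$.

By induction, $a_{m+1+j}\ge K^{-j}a_{m+1}$ for $0\le j\le k$. Using $K^{-jq}\ge e^{-j\theta}\ge1-j\theta$, and then (5) and (1), we find

$$R_m\ge\big(k+1-\tfrac12\theta k(k+1)\big)a_{m+1}^q\ge\big(k+\tfrac34\big)a_{m+1}^q .$$

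This contradicts the second estimate in (3). □

**Remark 6.** Theorem 1 extends the equivalence of $l^q$ and $l^0$ minimization [6, 14] to infinitely many atoms. If $x$ is $N$-sparse and $\sigma_n>0$, then for $q$ below a threshold depending on $x$, every minimal representation of $x$ has the smallest possible number of terms.

To see this, consider the representations of $x$ by fewer than $n$ independent atoms. They have distinct supports and, by (2), uniformly bounded coefficients. If there were infinitely many, some sequence of them would have supports $I\cup J_k$ with $I$ fixed, $J_k\neq\emptyset$, and $\min J_k\to\infty$. Passing to weak limits gives $x\in\operatorname{span}_{i\in I}\phi_i$, contradicting independence. So there are finitely many, and on each of them $\mathcal R$ tends to the number of terms as $q\to0$. ■

### Standard Frames

*Proof (of Proposition 2).* In each case the atoms are $\pi(g)\psi_j$, where $g$ runs through a subset $\Gamma$ of a group and $\pi$ is a unitary representation, projective in the second case. We claim:

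$$\{\gamma\in\Gamma^{-1}\Gamma:|\langle\pi(\gamma)\psi_j,\psi_l\rangle|\ge\varepsilon\}\ \text{ is finite for all } j,\ l, \text{ and } \varepsilon>0 . \tag{6}$$

In all three cases $\pi(g)\psi_j\rightharpoonup0$ as $g$ leaves every finite subset of $\Gamma$. This follows by approximation with compactly supported continuous functions or finite sequences, together with the Riemann–Lebesgue lemma in the second case. For lattices, $\Gamma^{-1}\Gamma=\Gamma$. For wavelets, let $D$ be the dyadic dilation and $T_k$ the translation by $k$. If $m=j'-j\ge0$, then

$$(D^jT_k)^{-1}D^{j'}T_{k'}=D^mT_{k'-2^mk} .$$

Thus $\Gamma^{-1}\Gamma=\Gamma\cup\Gamma^{-1}$, and (6) follows.

Now suppose that $\sigma_n=0$. Then there are linearly independent families of at most $n$ atoms whose Gram matrices have smallest eigenvalues tending to zero. After passing to a subsequence, they have the form $(\pi(g_s^{(k)})\psi_{j_s})_{1\le s\le m}$ with fixed $m$ and $j_s$. We may also assume that each sequence $k\mapsto(g_s^{(k)})^{-1}g_t^{(k)}$ is either constant or injective.

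Constancy defines an equivalence relation on $\{1,\dots,m\}$. Up to a common unitary operator and unimodular factors, the vectors in one class do not depend on $k$. Their Gram matrix therefore has fixed positive eigenvalues. By (6), inner products between different classes tend to zero. Hence the smallest eigenvalue of the full Gram matrix has a positive limit, a contradiction. □

### Filter Banks

The point here is that each tail of a representation synthesizes an element whose sparsity is bounded in terms of the filter bank alone.

*Proof (of Theorem 3).* A filter bank satisfies (6) with $\Gamma=\mathbb Z$. By the preceding proof, $\sigma_n>0$ for all $n$.

Write a coefficient sequence as $u=(u_k)_{k\in\mathbb Z}$, where each $u_k$ has $J$ components, and identify it with the continuous function $u(z)=\sum_ku_kz^k$ on the unit circle. The map $u\mapsto(\langle Lu,T^k\psi_j\rangle)_{k,j}$ is multiplication by a $J\times J$ matrix $M(z)$ of Laurent polynomials. Thus $Lu=0$ if and only if $Mu=0$.

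The Laurent polynomials in one variable form a principal ideal domain. Hence $M$ has a Smith normal form $M=A\Delta B$, where $\Delta$ is diagonal and $A$, $B$ are invertible over this ring. Let $P$ be the diagonal matrix with entry $1$ where the entry of $\Delta$ is a non-zero polynomial, and $0$ elsewhere. Define $\Pi:=B^{-1}PB$. Then, for all $u\in l^1$,

$$L\Pi u=Lu,\qquad\text{and}\qquad Lu=0\ \Longrightarrow\ \Pi u=0 . \tag{7}$$

The first statement follows from $M\Pi=M$. For the second, $Mu=0$ gives $\Delta Bu=0$. The non-zero entries of $\Delta$ have finitely many zeros, so $PBu=0$ by continuity.

Choose $w\ge1$ such that $\Pi$ contains only the powers $z^{-w},\dots,z^w$. Put $N:=2wJ$ and $q_*:=q_N$.

Let $q\le q_*$, and let $u$ be a minimal representation of $Lu^0$, where $u^0$ is finitely supported. By (7), $\Pi u=\Pi u^0$, and so there is $k_0$ with $(\Pi u)_k=0$ for $k>k_0$. Let $u^+$ be the restriction of $u$ to $k>k_0$. Then

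$$(\Pi u^+)_k=0\quad\text{for }k\le k_0-w,\qquad(\Pi u^+)_k=(\Pi u)_k=0\quad\text{for }k>k_0+w .$$

Consequently $Lu^+=L\Pi u^+$ is $N$-sparse. By the restriction property, $u^+$ is a minimal representation of this element, and Theorem 1 shows that $u^+$ has finite support. The same argument applies to the left tail of $u$. □

### Convergence Rates

Theorem 4 follows from Theorems 1 and 3 and the next lemma. The lemma adapts the reasoning of [1, 8] to possibly non-unique minimal representations. The passage from a variational inequality to a rate is standard (see [9]).

**Lemma 7.** *Let $q<1$, and let $x^\dagger$ be a sparse element all of whose minimal representations are sparse. Then the conclusion of Theorem 4 holds for every admissible $F$.*

*Proof.* Let $R^\dagger$ be the value of $\mathcal R$ at the minimal representations. We claim that there are $C,\varepsilon>0$ with

$$\|Lu-x^\dagger\|\le\mathcal R(u)-R^\dagger+C\|F(Lu)-v\| \tag{8}$$

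whenever $\mathcal R(u)\le R^\dagger+\varepsilon$ and $\|F(Lu)-v\|\le\varepsilon$.

Otherwise, choose $u^{(k)}$ violating this claim for $C=k$ and $\varepsilon=1/k$. A subsequence converges componentwise to some $u^\dagger$ with $\mathcal R(u^\dagger)\le R^\dagger$. Closedness of $F$ and uniqueness of the solution give $Lu^\dagger=x^\dagger$. Hence $u^\dagger$ is minimal, its support $I$ is finite, and $\mathcal R(u^{(k)}-u^\dagger)\to0$.

Write $u^{(k)}=w+z$, where $w$ is the restriction to $I$. Put

$$y:=Lw-x^\dagger\in Y:=\operatorname{span}_{i\in I}\phi_i,\qquad r:=\|F(Lu^{(k)})-v\| .$$

Below, $k$ is large and the constants do not depend on it. As $Y$ is finite dimensional, $y=Lb$ for some $b$ supported in $I$ with $\|b\|_1\le C_1\|y\|$. The sequence $w-b$ represents $x^\dagger$, and $\mathcal R$ is Lipschitz near $u^\dagger$ on sequences supported in $I$. Thus

$$R^\dagger\le\mathcal R(w-b)\le\mathcal R(w)+C_2\|y\| .$$

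On the finite dimensional space $Y$, Lipschitz continuity and Gâteaux differentiability imply that $F$ is Fréchet differentiable at $x^\dagger$. Since the derivative is injective,

$$\|y\|\le C_3\|F(Lw)-v\|\le C_4(r+\|z\|_1).$$

Combining these estimates,

$$\|Lu^{(k)}-x^\dagger\|+R^\dagger-\mathcal R(u^{(k)})\le C_5(r+\|z\|_1)-\mathcal R(z)\le C_5r .$$

The last step uses $\|z\|_1\le\|z\|_\infty^{1-q}\mathcal R(z)$ and $\|z\|_\infty\to0$. For $k\ge C_5$ this contradicts the choice of $u^{(k)}$, and (8) is proved.

Now let $u=u_\alpha^\delta$ and $s:=\|F(Lu)-v^\delta\|$. Minimality gives $s^p+\alpha\mathcal R(u)\le\delta^p+\alpha R^\dagger$. With the stated parameter choice, (8) therefore applies for small $\delta$, and

$$s^p+\alpha\|Lu-x^\dagger\|\le\delta^p+C\alpha(s+\delta).$$

For $p=1$ the assertion follows once $C\alpha\le1$. For $p>1$, use $C\alpha s\le s^p+(C\alpha)^{p/(p-1)}$ and divide by $\alpha$. □

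### Counterexamples

**Lemma 8.** *Let $0<q\le1$. If $x^\dagger$ has a minimal representation $u^\dagger$ with infinite support, then there is no rate at $x^\dagger$.*

*Proof.* For $i$ in the support of $u^\dagger$, the set

$$\{Lu:\mathcal R(u)\le\mathcal R(u^\dagger)-|u_i^\dagger|^q\}$$

is weakly sequentially compact and does not contain $x^\dagger$. Its distance $\varepsilon_i$ from $x^\dagger$ is therefore positive.

The atoms converge weakly to zero and their norms are bounded below. Hence the support contains indices $i_k$ such that $(\phi_{i_k})_k$ is a Riesz basis of its closed span $W$. Choose $\delta_k\to0$ with $k\,\omega(\delta_k)\le\varepsilon_{i_k}$, and $\eta_k\in(0,1]$ with $\eta_k|u^\dagger_{i_k}|\le\delta_k$. Define $F\phi_{i_k}:=\eta_k\phi_{i_k}$, and let $F$ be the identity on $W^\perp$. This operator is bounded and injective.

The data $v_k:=F(x^\dagger-u^\dagger_{i_k}\phi_{i_k})$ satisfy $\|v_k-Fx^\dagger\|\le\delta_k$, and they are fitted exactly by $u^\dagger$ with its $i_k$-th entry deleted. So for all $\alpha$ and $p$, every minimizer $u$ of $\mathcal T_{\alpha,v_k}$ satisfies $\mathcal R(u)\le\mathcal R(u^\dagger)-|u^\dagger_{i_k}|^q$. Thus $\|Lu-x^\dagger\|\ge\varepsilon_{i_k}$. □

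*Proof (of Theorem 5).* In each case we show that there is a minimal representation with infinite support and apply Lemma 8. Common normalizing factors of the atoms are omitted.

*Item 1.* With $\lambda:=2-\sqrt3\in(0,1)$, the low-pass filter is

$$h(z)=h_0(1+z)^2(1-\lambda z),\qquad h_0>0,\quad h(1)=\sqrt2 ,$$

and the high-pass filter $g$ satisfies $g(1)=0$. Their shifts form a tight frame of $l^2(\mathbb Z)$, so every finitely supported signal is sparse. A representation of $x^\dagger$ is a pair $c,d\in l^1(\mathbb Z)$ with

$$c(z)h(z)+d(z)g(z)=(1+z)^2 .$$

Setting $z=1$ gives $\sum_kc_k=2\sqrt2$. Hence $\|c\|_1+\|d\|_1\ge2\sqrt2$. Equality holds for $d=0$ and $c(z)=h_0^{-1}\sum_{k\ge0}\lambda^kz^k$.

*Item 2.* Put $\lambda:=2^{-1/q_0}$ and $t:=\lambda^q$. Take the atoms $\lambda e_k$ and $e_k-\lambda e_{k+1}$, with coefficients $c_k$ and $d_k$. Then $(c,d)$ represents $x$ if and only if $\lambda c_k+d_k-\lambda d_{k-1}=x_k$ for all $k$. Wherever $x_k=0$, this implies

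$$t|d_{k-1}|^q\le t|c_k|^q+|d_k|^q . \tag{9}$$

Let $q\ge q_0$, that is, $t\le1/2$, and let $x=e_0$. Adding (9) for all $k\ge1$ to the inequality $1\le t|c_0|^q+|d_0|^q+t|d_{-1}|^q$ gives

$$1\le t|d_{-1}|^q+\sum_{k\ge0}\big(t|c_k|^q+(1-t)|d_k|^q\big)\le(1-t)\mathcal R(c,d).$$

Hence the infinite representation $e_0=\sum_{k\ge0}\lambda^k(e_k-\lambda e_{k+1})$ is minimal.

Now let $q<q_0$, that is, $t>1/2$. Let $(c,d)$ be a minimal representation of an element $x$ with $x_k=0$ for $|k|\ge m$. Put $S_c:=\sum_{k>m}|c_k|^q$ and $S_d:=\sum_{k>m}|d_k|^q$. The coefficients with $k>m$ synthesize $d_m\lambda e_{m+1}$. The restriction property and the sum of (9) over $k>m$ yield

$$S_c+S_d\le|d_m|^q\le S_c+\frac{1-t}{t}S_d .$$

Thus $S_d=0$, and then $c_k=0$ for $k>m+1$. The coefficients with $k\le-m$ synthesize $-d_{-m}\lambda e_{-m+1}$. Their total penalty is therefore at most $|d_{-m}|^q$, so at most one of them is non-zero. Hence $(c,d)$ is sparse, and Lemma 7 applies.

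*Item 3.* Take the atoms

$$a_{k,l}:=e_{k,l}-\tfrac12e_{k+1,l},\qquad b_{k,l}:=e_{k,l}-e_{k,l+1}.$$

They form a frame, as the $a_{k,l}$ alone are a Riesz basis. The element $x^\dagger:=e_{0,0}-e_{0,N}$ is $N$-sparse. With $t:=2^{-q}$, its representation

$$x^\dagger=\sum_{k\ge0}2^{-k}(a_{k,0}-a_{k,N})$$

has penalty $2/(1-t)$.

Associate $a_{k,l}$ and $b_{k,l}$ with the edges from $(k,l)$ to $(k+1,l)$ and to $(k,l+1)$, and write their coefficients as $2^{-k}f$. A sparse representation of $x^\dagger$ then becomes a finitely supported unit flow $f$ from $(0,0)$ to $(0,N)$ in the grid $\mathbb Z^2$, with penalty $\sum t^k|f|^q$. By flow decomposition, $|f|$ dominates a convex combination of indicator functions of paths between these two points. By concavity, the penalty is at least that of one of these paths.

Consider such a path, and let $m\ge0$ be its largest first coordinate. It passes at least twice between the levels $k$ and $k+1$ for each $0\le k<m$, and it uses at least $N$ edges of type $b$. Its penalty is thus at least

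$$\frac{2(1-t^m)}{1-t}+Nt^m>\frac2{1-t},$$

because $N(1-t)>2$. So no minimal representation is sparse.

*Item 4.* Label an orthonormal basis as $e_1,\dots,e_9$, $f_k$, $g_{k,j}$ with $k,j\ge1$, and put $x^\dagger:=e_1+\dots+e_9$. Add to this basis the atoms

$$\psi_k:=f_k+2^{-k}\Big(x^\dagger-\sum_{j\ge1}2^{-jk}g_{k,j}\Big).$$

The result is a frame, since $\sum_k\|\psi_k-f_k\|^2<\infty$. It is linearly independent, because in a finite combination the coefficient of $\psi_k$ can be read off from the component along $g_{k,j}$ for large $j$. Hence $x^\dagger$ has only one sparse representation, and its penalty is $9$.

Let $k:=\lceil1/q\rceil$, so that $1\le kq<2$. The representation

$$x^\dagger=2^k\psi_k-2^kf_k+\sum_{j\ge1}2^{-jk}g_{k,j}$$

has penalty $2\cdot2^{kq}+(2^{kq}-1)^{-1}<9$. Again, no minimal representation is sparse. □

**Remark 9.** Theorem 3 also has no analogue for Gabor frames of $L^2(\mathbb R)$ on a lattice $a\mathbb Z\times b\mathbb Z$ with a Schwartz window. Such a frame is linearly independent [13]. It is not a Riesz basis by the Balian–Low theorem, and its canonical dual window is a Schwartz function (see [12] for both facts). Subtracting the canonical expansion of one atom from its trivial expansion thus gives a rapidly decaying sequence $w\ne0$ with $Lw=0$.

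Given $q$, choose a finite restriction $w'$ of $w$ with $\mathcal R(w')>\mathcal R(w'-w)$. The only sparse representation of $Lw'$ is $w'$, and it is not minimal. By Lemma 8, there is no rate at $Lw'$. ■

## 3 Summary

For redundant frames, sparsity of the solution does not by itself guarantee any convergence rate, even if the operator is injective. For finitely generated shift-invariant, lattice Gabor, and dyadic wavelet frames, it guarantees the linear rate for all admissible operators once the exponent is small enough in terms of the frame and the number of terms. For one-dimensional filter banks the exponent can be chosen from the frame alone, and there sublinear penalties can succeed where the $l^1$ penalty has no rate.

The results concern global minimizers, and the explicit thresholds are small and have not been optimized. It is left open whether a threshold independent of the number of terms exists for tight frames of finite filters in several dimensions, or for compactly supported wavelet frames with infinitely many scales.

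## References

[1] K. Bredies and D. A. Lorenz. Regularization with non-convex separable constraints. *Inverse Probl.*, 25(8):085011, 2009.

[2] M. A. Dahleh and I. J. Diaz-Bobillo. *Control of Uncertain Systems: A Linear Programming Approach*. Prentice Hall, 1995.

[3] J. Flemming. Convergence rates for $\ell^1$-regularization without injectivity-type assumptions. *Inverse Probl.*, 32(9):095001, 2016.

[4] J. Flemming and D. Gerth. Injectivity and weak\*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization. *J. Inverse Ill-Posed Probl.*, 26(1):85–94, 2018.

[5] S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Appl. Comput. Harmon. Anal.*, 26(3):395–407, 2009.

[6] G. M. Fung and O. L. Mangasarian. Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. *J. Optim. Theory Appl.*, 151(1):1–10, 2011.

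[7] M. Grasmair. Well-posedness and convergence rates for sparse regularization with sublinear $l^q$ penalty term. FSP Report No. 74, 2008; *Inverse Probl. Imaging*, 3(3):383–387, 2009.

[8] M. Grasmair. Non-convex sparse regularisation. *J. Math. Anal. Appl.*, 365(1):19–28, 2010.

[9] M. Grasmair, M. Haltmeier, and O. Scherzer. Sparse regularization with $l^q$ penalty term. *Inverse Probl.*, 24(5):055020, 2008.

[10] M. Grasmair, M. Haltmeier, and O. Scherzer. Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization. *Comm. Pure Appl. Math.*, 64(2):161–182, 2011.

[11] R. Gribonval and M. Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. *Appl. Comput. Harmon. Anal.*, 22(3):335–355, 2007.

[12] K. Gröchenig. *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

[13] P. A. Linnell. Von Neumann algebras and linear independence of translates. *Proc. Amer. Math. Soc.*, 127(11):3269–3277, 1999.

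[14] J. Peng, S. Yue, and H. Li. NP/CMP equivalence: a phenomenon hidden among sparsity models $l_0$ minimization and $l_p$ minimization for information processing. *IEEE Trans. Inf. Theory*, 61(7):4028–4033, 2015.

[15] Q. Sun. Recovery of sparsest signals via $\ell^q$-minimization. *Appl. Comput. Harmon. Anal.*, 32(3):329–341, 2012.
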